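# RoSM: Memory-Efficient Muon via Rotations in Sketch Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for memory-efficient Muon pay heavily in samples for the storage they save. For an $m\times n$ parameter with $m\le n$ and rank budget $k$, the guarantee for DRAM (Bai et al., 2026) exceeds the stochastic sample complexity of full-state Muon by a factor of at least $(m/k)^3$. We propose RoSM, which reduces this factor to $\max\{1,(m/k)\sqrt{m/n}\}$ under the same assumptions and with the same storage, up to powers of $\log n$. RoSM takes Muon steps on the principal part of the accumulated gradient and passes the remainder through a rotation that is tracked only by sketches. In particular, $\widetilde O(n+m^{3/2}n^{1/2})$ state suffices to attain the rate of full-state Muon, whose stochastic term is minimax optimal.

## 1 Introduction

Muon (Jordan et al., 2024) moves a matrix parameter along the matrix sign of a momentum with $mn$ entries. DRAM (Bai et al., 2026) confines this momentum to a $k$-dimensional principal-random subspace and stores $O((m+n)k)$ numbers. With operator-norm smoothness $L$, initial gap $\Delta$ and variance $\sigma^2$, its main theorem gives

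$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(X_t)\|_*=O\Big(\Gamma_\delta\Big[\sqrt{L\Delta/T}+(kL\Delta\sigma^2/T)^{1/4}\Big]\Big),$$

where the schedule factor always satisfies $\Gamma_\delta\ge 2m/k$.

A method that stores a fraction $k/m$ of the momentum might be expected to need at least $m/k$ times as many samples. We therefore ask: *can an optimizer with polynomially less state than Muon keep Muon's sample complexity?* For wide matrices it can. Our contributions are as follows.

- We introduce a *sketched rotation*, which keeps a high-rank displacement bounded in operator norm without storing it.
- With $\widetilde O((m+n)k)$ state, we reduce the sample overhead over Muon from $(m/k)^3$ to $\omega=\max\{1,(m/k)\sqrt{m/n}\}$.
- For $k\ge m^{3/2}/\sqrt n$ we have $\omega=1$. The stochastic term then matches the lower bound for algorithms with unlimited memory, up to logarithms.

**Table 1.** Coefficients in the number of gradients sufficient for $\mathbb E\|\nabla F\|_*\le\epsilon$. The last row omits powers of $\log n$.

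| Method | State | $L\Delta\epsilon^{-2}$ | $L\Delta\sigma^2\epsilon^{-4}$ |
|---|---|---|---|
| Full Muon (Shen et al., 2025) | $mn$ | $1$ | $m$ |
| SGD, by norm conversion | none | $m$ | $m^2$ |
| DRAM, best schedule | $(m+n)k$ | $(m/k)^2$ | $m(m/k)^3$ |
| RoSM | $(m+n)k$ | $\omega$ | $m\omega$ |

## 2 Related Work

### 2.1 Low-Rank and Sketching Methods

GaLore (Zhao et al., 2024) and GoLore (He et al., 2025) keep their states in principal and random subspaces, respectively. Fira (Chen et al., 2025) restores the discarded residual, and APOLLO (Zhu et al., 2025) rescales the full gradient using a sketch.

We borrow several tools:

- sign sketches (Alon et al., 1999);
- one-pass low-rank approximation (Clarkson and Woodruff, 2009; Tropp et al., 2017);
- dyadic merging (Bentley and Saxe, 1980);
- sketch switching, in which a sketch is discarded once it has influenced the output (Ben-Eliezer et al., 2020).

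Our rotation is the development of a path in the orthogonal group (see Chevyrev and Lyons, 2016). Analyzing it through its mean is reminiscent of randomized Hamiltonian simulation (Campbell, 2019).

### 2.2 Memory-Efficient Muon

DRAM is the closest work. GUM (Pan et al., 2025) needs $mn$ state in the worst case. PMRC (Yang et al., 2026) combines compact Muon with gradient steps on the residual. Its guarantee measures the residual in Frobenius norm, so conversion to the nuclear norm loses a factor $\sqrt{m-k}$, much as for SGD. Hübler et al. (2026) and Zhang and Lin (2026) prove lower bounds showing that full Muon has optimal sample complexity.

## 3 Method

We minimize $F(X)=\mathbb E f(X;\xi)$ over $\mathbb R^{m\times n}$ with $m\le n$. *State* means everything retained between gradient calls, other than the weights. RoSM adds increments to the weights and never reads them. Like DRAM, it may take an SVD of the current gradient.

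Write $\|\cdot\|$ for the operator norm. For $d\ge1$ we use the dual pair

$$\|B\|_{\mathrm{op},d}=\max\{\|B\|,\|B\|_F/\sqrt d\},\qquad \|B\|_{*,d}=\min_{B=P+Q}\big(\|P\|_*+\sqrt d\,\|Q\|_F\big).$$

The second norm is nondecreasing in $d$ and at most $\|B\|_*$.

Fix integers $k\le p\le m$ and a sufficiently large absolute constant $C_0$. Set

$$\ell=\lceil C_0\log 2n\rceil,\qquad \theta=\ell^{-3},\qquad \zeta=e^{-\ell/2},\qquad q=\theta^{-8}p .$$

Below, $C$ and $c$ are positive absolute constants independent of $C_0$, and $\widetilde O$ hides powers of $\ell$ only. We first replace $k$ and $p$ by their maxima with $\ell^2$, which changes our bounds only by such powers.

### 3.1 Compact Muon with Sketched Splits

A *sign sketch of width $d$* has $d$ columns and $4\ell$-wise independent uniform entries $\pm d^{-1/2}$. It is stored as a polynomial hash with $O(\ell)$ coefficients. A *Gaussian sketch of width $d$* has independent $\mathcal N(0,1/d)$ entries and is stored explicitly.

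**Lemma 1.** *Let $\Omega$ be a sign sketch of width $d\ge\ell^2$, and let $B$ be fixed, with at most $n$ rows and columns.*

*(a) With probability at least $1-\zeta$, we have $\|B\Omega\|_F\le2\|B\|_F$, and $\|B\Omega\|$ and $\|B\Omega\|_*$ are within an absolute factor $\kappa$ of $\|B\|_{\mathrm{op},d}$ and $\|B\|_{*,d}$, respectively.*

*(b) The matrix $\Xi=\Omega\Omega^\top-I$ is centered, and $\mathbb E[\Xi Q\Xi]\preceq(2/d)\operatorname{tr}(Q)I$ for $Q\succeq0$.*

Let $\mathrm{clip}_aB$ cap the singular values of $B$ at $a$. This map is nonexpansive in Frobenius norm. Put $\mathrm{shr}_aB=B-\mathrm{clip}_aB$ and $e(B)=\|\mathrm{clip}_\theta B\|_F^2$. Call a split $B=S+M$ *valid* if

$$\|M\|\le C\theta,\quad \|M\|_F^2\le Ce(B),\quad \operatorname{rank}S\le e(B)/\theta^2,\quad \langle B,\operatorname{msign}S\rangle\ge\|S\|_* .\tag{1}$$

The *exact split* $S=\mathrm{shr}_\theta B$ is always valid. When $B$ is not stored, we use the following *sketched split*.

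**Lemma 2.** *Let $B$ be fixed with $\|B\|_{*,k}\le\theta k$. Then $e(B)\le\theta^2k$. Let $\Gamma_1,\Gamma_2$ be Gaussian sketches of widths $4k$ and $16k$. From $B\Gamma_1$ and $\Gamma_2^\top B$ one can compute a matrix $S$ of rank at most $4k$ that gives a valid split with probability at least $1-\zeta$.*

The principal part $S$ receives a Muon step. We next treat the remainder $M$.

### 3.2 Sketched Rotation

For $W=[A\ \ Y]\in\mathbb R^{m\times(m+n)}$, define

$$J(M)=\begin{pmatrix}0&M\\-M^\top&0\end{pmatrix},\qquad\text{so that}\qquad WJ(M)=[-YM^\top\ \ AM].$$

Started from $W_0=[I\ \ 0]$, the flow $\dot W=WJ(M)$ keeps $\|Y\|\le1$. For constant $M=U\Sigma V^\top$ it gives $Y(t)=U\sin(t\Sigma)V^\top$, and hence $\int_0^\infty Y(t)\,dt/t=\frac\pi2\operatorname{msign}M$. Stopping at a random scale therefore imitates a Muon step.

The increment $AM$ of $Y$ does not involve $Y$ and can be added directly to the weights. The past enters only through $YM^\top$, which can be sketched at a width independent of $n$.

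**Rotation step.** With a fresh sign sketch $\Omega$ of width $q$, set

$$Y'=Y+AM,\qquad \widehat H=(Y'\Omega)(M\Omega)^\top,\qquad W^+=[A-\widehat H\ \ \ Y'-\widehat H\widetilde M].\tag{2}$$

After an exact split, $\widetilde M=M$. After a sketched split, $\widetilde M=\Psi\Psi^\top M$ for a fresh sign sketch $\Psi$ of width $k$.

**RoSM update.** The run consists of blocks of $(\ell+1)\tau$ iterations. Within a block, gradients are grouped into *packets*, and packets into *epochs*. Each packet has a Gaussian sketch $\Gamma$ of width $\ell$. Each epoch has a sign sketch $\Omega_e$ of width $k$, and each block has a sign sketch $\Omega_g$ of width $p$. All sketches are independent.

**Algorithm 1 (one block of RoSM).** The inputs are an anchor $X$, a radius $h>0$, and a power of two $\tau\ge1/\theta$.

1. *Pilot.* Let $\bar G$ be the mean of $\tau$ gradients at $X$. Accumulate $\bar G\Omega$ for a sign sketch of width $p$, and set $\eta=p/(\tau\|\bar G\Omega\|_*)$. Abort if $\bar G\Omega=0$.
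2. Draw $s$ uniformly from the powers of two in $[\max\{1,\tau/(\ell p)\},\tau]$. Draw $N\in\{1,2,\dots\}$ geometric with mean $s$. Abort if $N>\ell s$. Set $W=W_0$ and $O=D_0=0$.
3. For $t=1,\dots,N$:
   - Compute $Z_t=-\eta\nabla f(X+hD_{t-1};\xi_t)$. Let $U$ and $B$ be the sums of the earlier $Z$'s in the current packet and epoch. Call $t$ *forced* if $t=N$ or $\lfloor\theta\tau\rfloor$ divides $t$.
   - If $t$ is forced, or the *packet test* $\|(U+Z_t)\Gamma\|_F>\theta$ fires, then $t$ is a *checkpoint* and ends the packet.
   - A checkpoint also ends the epoch if it is forced, if it is the $np$-th of the epoch, or if the *epoch test* $\|(B+Z_t)\Omega_e\|_*>\theta k/(2\kappa)$ fires.
   - When an epoch ends, process two *pieces* in turn: $B$ with a sketched split, then $Z_t$ with the exact split. For a piece $S+M$ containing $a$ gradients, add $(7a/s)\operatorname{msign}S$ to $O$ and apply (2).
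   - At any other checkpoint, say the $r$-th of the epoch, let $2^i$ be the largest power of two dividing $r$. Form a group $I$ from the last $2^i$ packets, compute the principal part $S_I$ of its sum by a sketched split, and discard the groups it contains.
   - Move to $X+hD_t$, where
   $$D_t=O+Y+A\Big(B_t-\sum_IS_I\Big).\tag{3}$$
   Here $B_t$ is the sum of the open epoch through time $t$, and $I$ ranges over its retained groups. The last term is zero when an epoch has just ended.

*Guard.* At a checkpoint, abort instead of moving if more than $\theta^{-5}p/k$ epochs would have ended, or $\|A\|>3$, or $\|D_t-D_{t-1}\|_F>6\theta^{-3}\sqrt p$, or $\|D_t\Omega_g\|>3\kappa\theta^{-3}$.

After time $N$ or an abort, the weights stay fixed until the block ends. They then become the next anchor.

**Memory cost.** None of $B,U,Y,O,D$ is stored. Within an epoch, the increment of (3) is $AZ_t$ plus stored low-rank terms. When an epoch ends, forming $Y'=Y+A(B-S)$ changes (3) by $A(\sum_IS_I-S)$, so the unknown $B$ cancels. The remaining increments are determined by $S$, $\Psi^\top B$, $Z_t$, $A$ and $\widehat H$. Every required linear sketch can therefore be maintained.

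There are at most $\ell$ dyadic levels, so splits and tests need $\widetilde O((m+n)k)$ numbers. The $\widetilde O(p/k)$ rotation sketches $\Omega_j$ are drawn in advance, and we maintain $Y\Omega_j$ and $B\Omega_j$ for each. We keep $A=I-\sum\widehat H$ in factored form. The total state is deterministically

$$\widetilde O\big((m+n)k+mp^2/k\big).\tag{4}$$

### 3.3 Convergence Analysis

We work in the setting of Bai et al. (2026).

**Assumption 1.** $\Delta=F(X_0)-\inf F\in(0,\infty)$.

**Assumption 2.** Each call uses a fresh independent sample. At every $X$, $\mathbb E\nabla f(X;\xi)=\nabla F(X)$ and $\mathbb E\|\nabla f(X;\xi)-\nabla F(X)\|_F^2\le\sigma^2$.

**Assumption 3.** $\|\nabla F(X)-\nabla F(X')\|_*\le L\|X-X'\|$ for all $X,X'$, with $L>0$.

**Assumption 4.** Singular value decompositions are exact.

**Theorem 1.** *Under Assumptions 1–4, let $1\le k\le p\le m$, $T\ge1$ and $\sigma\ge0$. With the parameters in Appendix A.1, RoSM makes at most one gradient call per iteration, uses the state (4), and satisfies*

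$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(X_t)\|_*=\widetilde O\left(\sqrt{\frac mp}\left[\sqrt{\frac{L\Delta}T}+\Big(\frac{pL\Delta\sigma^2}T\Big)^{1/4}\right]\right).$$

**Corollary 1.** *With $\widetilde O((m+n)k)$ state and $\omega=\max\{1,(m/k)\sqrt{m/n}\}$, RoSM reaches accuracy $\epsilon$ within*

$$\widetilde O\Big(1+\omega\Big[\frac{L\Delta}{\epsilon^2}+\frac{mL\Delta\sigma^2}{\epsilon^4}\Big]\Big)$$

*iterations. In particular, $\widetilde O(n+m^{3/2}n^{1/2})$ state suffices for $\omega=1$.*

**Remark.** Zhang and Lin (2026, Theorem 3.1) show that every randomized gradient-only algorithm needs $\Omega(mL\Delta\sigma^2\epsilon^{-4})$ calls when $\epsilon\le c\min\{\sqrt{L\Delta},\sigma\}$ and $n\ge CL\Delta\epsilon^{-2}\log(3+L\Delta\epsilon^{-2}+\sigma/\epsilon)$. Their oracles have nuclear-norm variance at most $\sigma^2$, so they satisfy Assumption 2. In that regime our bound at $\omega=1$ is optimal up to logarithms. For example, with $n=m^2$ and $k=\sqrt m$, the coefficient of $L\Delta\sigma^2\epsilon^{-4}$ falls from DRAM's $m^{5/2}$ to $\widetilde O(m)$.

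## 4 Conclusion

RoSM improves the DRAM guarantee polynomially in $m/k$ for every shape, and it recovers the full Muon rate for sufficiently wide matrices. The result concerns samples and state for a new algorithm. The logarithmic exponents are large, and we claim no savings in arithmetic and report no experiments. Whether $\omega$ is optimal when it exceeds one remains open.

## Appendix A: Detailed Convergence Analysis

For large $C_0$, $\zeta$ is smaller than any fixed power of $1/(n\ell)$. We use this repeatedly.

### A.1 Finite-Time Bound and Parameter Choices

**Theorem 2.** *Under Assumptions 1–4, $K$ blocks of Algorithm 1 satisfy*

$$\frac1K\sum_{j=1}^K\mathbb E\max_{t\in\text{block }j}\|\nabla F(X_t)\|_{*,p}\le C\ell^{19}\Big(\frac\Delta{hK}+Lh+\sigma\sqrt{p/\tau}\Big).$$

**Parameter choices for Theorem 1.** Let $\tau$ be the least power of two that is at least $\max\{1/\theta,\sigma\sqrt{pT/(L\Delta)}\}$. Set $K=\lceil T/((\ell+1)\tau)\rceil$ and $h=\sqrt{\Delta/(LK)}$.

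### A.2 Supporting Lemmas

**Lemma 3 (One rotation).** *Fix $W,M$ with $\|W\|\le3$ and $\|M\|\le C\theta$. If $\Psi$ is used, suppose also that $\|M\|_F^2\le C\theta^2k$. Let $\bar W=\mathbb EW^+$ and $\mathcal E=W^+-\bar W$.*

*(a) We have $\|\bar W\|\le\|W\|$, $\|\bar W-W\|\le C\theta$, $\|\bar W-W\|_F\le C\|M\|_F$, and $\|\bar W-W-WJ(M)\|_*\le C\|M\|_F^2$.*

*(b) Suppose $\|Y\|_F^2+\|M\|_F^2\le C\theta^2q$. Then the event $\mathcal G=\{\|\mathcal E\|\le C\theta,\ \|\mathcal E\|_F\le C\|M\|_F\}$ has probability at least $1-4\zeta$. Moreover, $\mathbb E\|\mathcal E\|_F^2\le Cm\|M\|_F^2$ and*

$$\mathbb E\big[\mathbf 1_{\mathcal G}\operatorname{tr}e^{\ell W^+W^{+\top}}\big]\le e^{C\ell^2\|M\|_F^2/q}\operatorname{tr}e^{\ell WW^\top}.$$

*Proof.* Put $H=Y'M^\top$. Then $\bar W=[\bar A\ \ \bar Y]=[A-H\ \ Y'-HM]$. Expanding gives

$$\bar W-W-WJ(M)=-[AMM^\top\ \ HM],$$

$$WW^\top-\bar W\bar W^\top=\mathcal D:=AMM^\top A^\top+H(I-MM^\top)H^\top\succeq0 .$$

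These identities prove (a).

For (b), Lemma 1(a) gives $\|Y'\Omega\|\le C$, $\|M\Omega\|\le C\theta$ and $\|M\Omega\|_F\le2\|M\|_F$. Hence $\|\widehat H\|\le C\theta$ and $\|\widehat H\|_F\le C\|M\|_F$. If $\Psi$ is used, the same lemma gives $\|\widehat H\Psi\|\le C\theta$, $\|\Psi^\top M\|\le C\theta$ and $\|\widehat H\Psi\|_F\le C\|M\|_F$. These four applications imply $\mathcal G$.

Let $\Theta=\Psi\Psi^\top-I$, with $\Theta=0$ if $\Psi$ is not used, and let $\Sigma=M^\top\widetilde M$. Then

$$\mathcal E=-[Y'\Xi M^\top\ \ \ H\Theta M+Y'\Xi\Sigma],$$

$$\mathcal N:=\bar W\mathcal E^\top=-\bar AM\Xi Y'^\top-\bar YM^\top\Theta H^\top-\bar Y\Sigma\Xi Y'^\top .$$

Lemma 1(b) gives $\mathbb E\Sigma^2\preceq C\theta^2M^\top M$. Also $\bar AM=AM-HM$ and $\bar YM^\top=H(I-MM^\top)$. Thus $RR^\top\preceq C\mathcal D$ for each $R\in\{H,\bar AM,\bar YM^\top\}$.

We have $\|Y'\|_F^2/q\le C\theta^2$, and $(\|M\|_F^2+\|H\|_F^2)/k\le C\theta^2$ whenever $\Psi$ is used. Applying Lemma 1(b) to each term yields

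$$\mathbb E\mathcal E\mathcal E^\top\preceq C\theta^2\mathcal D+C(\|M\|_F^2/q)I,\qquad \mathbb E\mathcal N\mathcal N^\top\preceq C\theta^2\mathcal D .$$

Taking the trace of the first inequality bounds $\mathbb E\|\mathcal E\|_F^2$. Furthermore, $\mathcal N^\top\mathcal N\preceq9\mathcal E\mathcal E^\top$ and $\mathcal D^2\preceq C\theta^2\mathcal D$.

Write $\mathcal X=W^+W^{+\top}-WW^\top=\mathcal X_1+\mathcal E\mathcal E^\top$, where $\mathcal X_1=-\mathcal D+\mathcal N+\mathcal N^\top$. On $\mathcal G$ we have $\ell\|\mathcal X\|\le1$, so $e^x\le1+x+x^2$ gives

$$\mathbf 1_{\mathcal G}e^{\ell\mathcal X}\preceq I+\ell\mathcal X_1+2\ell^2\mathcal X_1^2+2\ell\mathcal E\mathcal E^\top .$$

This also holds off $\mathcal G$, because the right side is positive definite. Its expectation is at most

$$I-(\ell-C\ell^2\theta^2)\mathcal D+C\ell^2(\|M\|_F^2/q)I\preceq(1+C\ell^2\|M\|_F^2/q)I .$$

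The Golden–Thompson inequality completes the proof. $\square$

A block has at most $n_c=np(\theta^{-5}p/k+1)$ checkpoints. Let $\rho$ be the maximum of $\|D_t\|_{\mathrm{op},p}$ over the moves actually made.

**Lemma 4 (Bounded displacement).** *Conditionally on any pilot and any $s$, $\mathbb E\rho^2\le C\theta^{-6}$. For every event $E$, $\mathbb E[\rho\mathbf 1_E]\le C\theta^{-3}\Pr(E)+\theta$.*

*Proof.* For fixed $U\ne0$, the ratio $\ell\|U\Gamma\|_F^2/\|U\|_F^2$ is a convex combination of independent $\chi^2_\ell$ variables. Its Laplace transform at $\lambda$ is therefore at most $(1+2\lambda)^{-\ell/2}$. Taking $\lambda=x^2/2$ gives

$$\Pr(\|U\Gamma\|_F\le\|U\|_F/x)\le(\sqrt e/x)^\ell .\tag{5}$$

Let $u_i$ be the largest Frobenius norm of a partial sum of packet $i$ before its checkpoint. Imagine continuing the packet without checkpoints. This continuation is independent of the packet's $\Gamma$. Applying (5) to its first partial sum of norm greater than $x\theta$ shows that $\Pr(u_i>x\theta)\le(\sqrt e/x)^\ell$.

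The guard ensures $\rho\le\sum_{i\le n_c}(6\theta^{-3}\sqrt p+3u_i)$, so $\mathbb E\rho^4\le(n\ell)^C$.

The run with the last guard condition removed is independent of $\Omega_g$, and the actual run is an initial segment of it. Apply Lemma 1(a) at its checkpoints, and the tail bound with $x=5$ between them. This gives $\rho\le C\theta^{-3}$ outside an event of probability $2n_c\zeta$. Hölder's inequality on that event proves both claims. $\square$

**Setting for Lemmas 5–8.** Fix an anchor $X$ with

$$g:=\|\nabla F(X)\|_{*,p}\ge\epsilon_0:=\theta^{-2}\big(Lh+\sigma\sqrt{p/\tau}\big).\tag{6}$$

Put $\gamma=p/\tau$. By Chebyshev's inequality, $\sqrt p\,\|\bar G-\nabla F(X)\|_F\le g/2$ with probability at least $1-4\theta^4$. By Lemma 1, with probability at least $1-5\theta^4$ the pilot is *good*, meaning that $\eta g\in[\gamma/(2\kappa),2\kappa\gamma]$.

Condition on a good pilot and on $s$. Then $1/\ell\le\gamma s\le p$, and

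$$\mu:=-\eta\nabla F(X)=P+Q,\qquad \|P\|_*\le C\gamma,\qquad \|Q\|_F\le C\gamma/\sqrt p .$$

We analyze a *reference run* that uses the same randomness, with three changes.

1. It never aborts, and it has an unlimited supply of sketches.
2. Wrong answers are overruled. The packet test must fire if $\|U+Z_t\|_F>5\theta$, and must not fire if this norm is at most $\theta/(2\sqrt n)$. The epoch test must fire if $\|B+Z_t\|_{*,k}>\theta k/2$, and must not fire if this norm is at most $\theta k/(2\kappa^2)$. An invalid split is replaced by the exact split.
3. A rotation returns $\bar W$ instead of $W^+$ if the run is *flagged* or $\mathcal G$ fails. The run is flagged permanently once $\|W\|>2$, or $\|W-W_0\|_F^2>\theta^{-6}p$ at an epoch end, or $\sum e(B)>\theta^{-3}p$. This sum is over the pieces so far, including the current one.

Every input to a sketched split has $\|\cdot\|_{*,k}\le\theta k$. Indeed, it is either a difference of two sums that are zero or passed the epoch test, or one such sum plus a matrix of Frobenius norm at most $5\theta$.

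Hence Lemma 3(a) always applies, Lemma 3(b) applies while the run is unflagged, and $\|W\|\le2+C\theta\le3$ throughout. By (1), the last term of (3) has $\|\cdot\|_{\mathrm{op},k}\le C\ell\theta\le1$, and

$$\|O_t\|\le7t/s,\qquad \|O_t\|_F\le\frac{7t}{s\theta}\Big(\sum e(B)\Big)^{1/2}.\tag{7}$$

Write $Z_t=\mu+\pi_t+\varepsilon_t$, where $\varepsilon_t$ is the conditionally centered oracle noise. Smoothness and (6) give

$$\|\pi_t\|_*\le C\theta^2\gamma(1+t/s),\qquad \mathbb E[\|\varepsilon_t\|_F^2\mid\text{past}]\le C\theta^4\gamma .\tag{8}$$

Before time $N$, the reference run agrees with the run having $N=\infty$, which is independent of $N$. Since $\Pr(N\ge t)=s\Pr(N=t)$, any uniformly bounded functions $\varphi_t$ of the run through time $t$ satisfy

$$\mathbb E\sum_{t=1}^N\varphi_{t-1}=s\,\mathbb E\varphi_{N-1}.\tag{9}$$

**Lemma 5 (Piece estimates).** *In the reference run, let $\mathcal S_s=\mathbb E\sum\|S\|_*$, where sums are over pieces. Then*

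$$\mathbb E\sum e(B)\le C\theta\gamma s,\qquad \mathcal S_s\le C\gamma s,\qquad \mathbb E\langle\mu,O_N\rangle\ge7\mathcal S_s/s-C\theta\gamma .$$

*The expected number of epochs is at most $Cp/(\theta k)$.*

*Proof.* Write a piece as $B=a\mu+\pi_B+\varepsilon_B$, where $a\le\theta\tau$ and $\sum a=N$. Epochs end at stopping times. By martingale orthogonality, the squared Frobenius norms of their noise sums have total expectation $\mathbb E\sum_t\|\varepsilon_t\|_F^2$. The same holds for packets. Separating the last gradient of each epoch and using (8), we get

$$\mathbb E\sum\|\pi_B\|_*\le C\theta^2\gamma s,\qquad \mathbb E\sum\|\varepsilon_B\|_F^2\le C\theta^4\gamma s .\tag{10}$$

Let $B'=aP+\pi_B$ and $B''=aQ+\varepsilon_B$. Since $a^2\|Q\|_F^2\le Ca\theta\gamma$, we have $\mathbb E\sum\|B'\|_*\le C\gamma s$ and $\mathbb E\sum\|B''\|_F^2\le C\theta\gamma s$. Nonexpansiveness of clipping and (1) give

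$$e(B)\le2\theta\|B'\|_*+2\|B''\|_F^2,\qquad \|S\|_*\le\|B'\|_*+\|B''\|_F\sqrt{e(B)}/\theta,$$

$$\langle a\mu,\operatorname{msign}S\rangle\ge\|S\|_*-\|\pi_B\|_*-\|\varepsilon_B\|_F\sqrt{e(B)}/\theta .$$

Summing and applying Cauchy–Schwarz proves the three estimates.

Suppose the sum $B$ of an epoch or packet has $\|B\|_{*,d}\ge x$, where $d\le p$. Then

$$1\le C(a\gamma+\|\pi_B\|_*)/x+4d\|\varepsilon_B\|_F^2/x^2 .$$

The expected number of such epochs or packets is therefore at most $Cp(1/x+d\theta^4/x^2)$. Forced times number at most $C/\theta$ in expectation.

Taking $d=1$ and $x=\theta/(2\sqrt n)$ bounds the expected number of packets by $Cnp/\theta$. So at most $C/\theta$ epochs, in expectation, end by reaching $np$ packets. Taking $d=k$ and $x=\theta k/(2\kappa^2)$ bounds the epochs ended by the epoch test. $\square$

Consider an epoch that takes $W$ to $W'$. Lemma 3 gives

$$W'-W=\sum_{t\in\text{epoch}}WJ(Z_t)+R+\mathcal M,\tag{11}$$

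where $\mathcal M$ is a sum of two bounded, conditionally centered rotation errors. The term $R$ collects four contributions.

- Each removed principal part contributes $-WJ(S)$, of nuclear norm at most $6\|S\|_*$.
- Each remainder in Lemma 3(a) contributes at most $C\|M\|_F^2$.
- The change of $W$ between the two rotations contributes at most $C\|M_1\|_F\|M_2\|_F$.
- Each unflagged rotation has truncation bias $\|\mathbb E[\mathcal E\mathbf 1_{\mathcal G^c}]\|_*\le Cm\sqrt\zeta\|M\|_F\le C(\|M\|_F^2+m^2\zeta)$.

Summing over epochs, and using Lemma 5 and $\gamma s\ge1/\ell$, we obtain

$$\mathbb E\sum\|R\|_*\le6\mathcal S_s+C\theta\gamma s,\qquad \mathbb E\sum\|W'-W\|_F^2\le C\theta\gamma s,\qquad \|W'-W\|\le C\theta.\tag{12}$$

**Lemma 6 (Frobenius growth).** *In the reference run, let $v_t=\|W_t-W_0\|_F^2$. For $x\in(0,\infty]$, let $\nu$ be the earlier of $N$ and the first time with $v_t>x$. Then $\mathbb Ev_\nu\le Cp$.*

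*Proof.* Skew-symmetry gives $\langle W-W_0,WJ(Z)\rangle=\langle Y,Z\rangle$. Expand $v$ epoch by epoch and use (8), (11), (12) and $\gamma s\le p$. This yields

$$\mathbb Ev_\nu\le Cp+2\|Q\|_F\,\mathbb E\sum_{t\le\nu}\|Y_{t-1}\|_F .$$

Apply (9) with $\varphi_t=\|Y_t\|_F\mathbf 1\{\max_{u\le t}v_u\le x\}$. We have $\varphi_{N-1}\le\sqrt{v_\nu}+\|W_N-W_{N-1}\|_F$ and $s\|Q\|_F\le C\sqrt p$. Therefore $\mathbb Ev_\nu\le Cp+C\sqrt{p\,\mathbb Ev_\nu}$. Since $v$ is bounded, the claim follows. $\square$

**Lemma 7 (Descent at one scale).** *Let $\mu_j$ be the singular values of $\mu$, and put $\psi_s=\sum_js^2\mu_j^2/(1+s^2\mu_j^2)$. The reference run satisfies*

$$\mathbb E\langle\mu,D_N\rangle\ge\psi_s/(2s)+\mathcal S_s/s-C\sqrt\theta\,\gamma .$$

*Proof.* Let $J=J(\mu)$, $\mathcal W=\mathbb EW_{N-1}$ and $\Lambda=\mathbb E(W_N-W_{N-1})$. Summing (11) and using (8) and (9) gives

$$\mathcal W(I-sJ)=W_0+\mathcal R-\Lambda,\qquad \|\mathcal R\|_*\le6\mathcal S_s+C\theta\gamma s .$$

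By (12), $\|\Lambda\|\le C\theta$ and $\|\Lambda\|_F^2\le C\theta\gamma s$. Define

$$V=sW_0J(I+sJ)^{-1}=(I+s^2\mu\mu^\top)^{-1}[\,s^2\mu\mu^\top\ \ s\mu\,].$$

Then $\|V\|\le1$ and $\|V\|_F^2=\langle V,W_0\rangle=\psi_s$. Since $W_0J=[0\ \ \mu]$,

$$s\,\mathbb E\langle\mu,Y_{N-1}\rangle=\langle V,W_0+\mathcal R-\Lambda\rangle\ge\psi_s/2-6\mathcal S_s-C\theta\gamma s .$$

Replacing $Y_{N-1}$ by $Y_N$ changes the expected inner product by at most $\|\mu\|_{*,p}\|\Lambda\|_{\mathrm{op},p}\le C\sqrt\theta\gamma$. Finally, $D_N=Y_N+O_N$, so Lemma 5 completes the proof. $\square$

**Lemma 8 (Coupling).** *The bound of Lemma 7 also holds for the final displacement $D$ of the actual run.*

*Proof.* Let $E$ be the event that the two runs differ. We show that $\Pr(E)\le C\theta^4$ by examining the reference run.

*Length.* We have $\Pr(N>\ell s)\le e^{-\ell}$. By Lemma 5 and Markov's inequality, the epoch limit is exceeded with probability at most $C\theta^4$.

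*Sketch errors.* Within that limit, an overruled answer or an unflagged failure of $\mathcal G$ occurs with probability at most $Cn_c\zeta$. There are three cases.

- The input to a split or rotation is independent of the sketches it uses, so Lemmas 2 and 3 apply.
- For a packet test, use the first-crossing argument of Lemma 4 with $x=5$, together with $\Pr(\|\Gamma\|>2\sqrt n)\le\zeta$.
- For an epoch test, continue the epoch as if the test fired only when it must. This continuation is independent of $\Omega_e$ and contains every matrix actually tested. Apply Lemma 1 to its at most $np$ checkpoint sums.

*Flags.* By Lemmas 5 and 6, the thresholds on $\sum e(B)$ and $v_t$ are crossed with probability at most $C\theta^4$. By Lemma 3(b), the process

$$\exp\Big(-C\ell^2\sum\|M\|_F^2/q\Big)\operatorname{tr}e^{\ell WW^\top},$$

stopped when the run is flagged and set to zero when $\mathcal G$ fails, is a nonnegative supermartingale. It starts at $me^\ell$, and $\sum\|M\|_F^2/q\le C\theta^5$ over unflagged rotations. By Ville's inequality, $\|W\|$ exceeds 2 before any other flag or failure with probability at most $2me^{-3\ell}$.

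*Guard.* Outside these events, (3) and (7) give $\|D_t\|_{\mathrm{op},p}\le\theta^{-3}+7\ell\theta^{-5/2}+1\le3\theta^{-3}$ for all $t$. Only the last guard condition can then fire. Since $\Omega_g$ is independent of the reference run, it fires with probability at most $n_c\zeta$.

Thus $\Pr(E)\le C\theta^4$. Lemma 4 gives $\mathbb E[\rho\mathbf 1_E]\le C\theta$, and Lemma 6 with $x=\infty$ gives $\mathbb E[\|Y_N\|_{\mathrm{op},p}\mathbf 1_E]\le C\theta^2$.

Since $\mathbb E(N/s)^4\le C$, we have $\mathbb E[(N/s)^2\mathbf 1_E]\le C\theta^2$. Then (7), Lemma 5 and Cauchy–Schwarz give $\mathbb E[\|O_N\|_{\mathrm{op},p}\mathbf 1_E]\le C\sqrt\theta$. As $\|\mu\|_{*,p}\le C\gamma$, the expected inner products in the two runs differ by at most $C\sqrt\theta\gamma$. $\square$

### A.3 Proof of Theorem 2

Assume (6) and a good pilot, and put $\Phi=\sum_j\min\{\mu_j,\tau\mu_j^2\}$. Each singular value contributes to $\sum_s(\psi_s/(2s)+\mathcal S_s/s)$ as follows.

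- If $\mu_j<1/\tau$, the scale $s=\tau$ contributes at least $\tau\mu_j^2/4$.
- If $1/\tau\le\mu_j\le1$, take the largest power of two $s\le1/\mu_j$. It is an available scale because $\mu_j\le Cp/\tau$, and it contributes at least $\mu_j/8$.
- If $\mu_j>1$, then $\tau\le Cp$, so $s=1$ is available. Jensen's inequality gives $\mathcal S_1=\mathbb E\|\mathrm{shr}_\theta Z_1\|_*\ge\sum_i(\mu_i-\theta)_+$, to which $\mu_j$ contributes at least $\mu_j/2$.

The total is at least $\Phi/8$. Splitting the spectrum at $1/\tau$ gives $c\gamma\le\|\mu\|_{*,p}\le\Phi+\sqrt{\gamma\Phi}$, so $\Phi\ge c\gamma$.

There are at most $\ell$ scales, and $\sqrt\theta=\ell^{-3/2}$. Averaging Lemma 8 over $s$ therefore yields $\mathbb E\langle\mu,D\rangle\ge c\gamma/\ell$. Dividing by $-\eta$ gives $\mathbb E\langle\nabla F(X),D\rangle\le-cg/\ell$. By Lemma 4, bad pilots contribute at most $C\theta g$, so this bound also holds without conditioning on the pilot.

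If (6) fails, Lemma 4 gives $\mathbb E\langle\nabla F(X),D\rangle\le C\theta^{-3}\epsilon_0$. In both cases, smoothness implies

$$\mathbb EF(X+hD)\le F(X)-chg/\ell+C\theta^{-3}h\epsilon_0+C\theta^{-6}Lh^2 .$$

Telescoping over the $K$ blocks proves the claimed bound at the anchors. Every iterate in a block has $\|\nabla F(X_t)\|_{*,p}\le g+Lh\rho$, so Lemma 4 extends the bound to the maximum. $\square$

### A.4 Proof of Theorem 1

Continue the last block to its end for the analysis. Each block contains at most a fraction $2/K$ of the first $T$ iterates. Since $1/K\le(\ell+1)\tau/T$, Theorem 2 gives

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(X_t)\|_{*,p}=\widetilde O\Big(\sqrt{L\Delta\tau/T}+\sigma\sqrt{p/\tau}\Big)=\widetilde O\Big(\sqrt{L\Delta/T}+(pL\Delta\sigma^2/T)^{1/4}\Big).$$

Testing against $\operatorname{msign}G$ shows that $\|G\|_*\le\max\{1,\sqrt{m/p}\}\|G\|_{*,p}$. The storage bound is (4). $\square$

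### A.5 Proofs of Lemmas 1 and 2

We use standard facts about a Gaussian sketch $\Gamma$ of width $d$ (Davidson and Szarek, 2001; Halko et al., 2011, Section 10). For fixed $B$, $\mathbb E\|B\Gamma\|\le\|B\|+\|B\|_F/\sqrt d$. Both $\|B\Gamma\|$ and $\|B\Gamma\|_F$ exceed their means by $u\|B\|$ with probability at most $e^{-du^2/2}$. If $V$ has at most $d/4$ orthonormal columns, then $\sigma_{\min}(V^\top\Gamma)\ge1/4$ with probability at least $1-e^{-d/8}$.

*Proof of Lemma 1.* For a unit vector $v$, the moments $\mathbb E(\|\Omega^\top v\|^2-1)^{2\ell}$ and $\mathbb E\operatorname{tr}(B\Omega\Omega^\top B^\top)^\ell$ have degree at most $4\ell$. They are therefore the same as for independent signs. Bernstein's inequality bounds the first by $(C\ell/d)^\ell$. Comparison with Gaussian entries bounds the second by $n(C\|B\|_{\mathrm{op},d})^{2\ell}$. Hence each of

$$\tfrac12\le\|\Omega^\top v\|^2\le\tfrac32,\qquad \|B\Omega\|\le C\|B\|_{\mathrm{op},d}\tag{13}$$

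fails with probability at most $ne^{-2\ell}$.

Let $B=P+Q$ attain $\|B\|_{*,d}$. By von Neumann's trace inequality, there is a dual maximizer $U$ with the same singular vectors as $B$. Apply the first bound in (13) to the right singular vectors of $B$, $P$ and $Q$, and the second to $B$ and $U$.

We obtain $\frac12\|B\|_F^2\le\|B\Omega\|_F^2\le\frac32\|B\|_F^2$ and $\|B\Omega\|\ge\max\{\|B\|/2,\|B\Omega\|_F/\sqrt d\}$. We also obtain

$$\|B\Omega\|_*\le2\|P\|_*+2\sqrt d\|Q\|_F,\qquad C\|B\Omega\|_*\ge\langle B\Omega,U\Omega\rangle\ge\tfrac12\langle B,U\rangle .$$

This proves (a). For (b), direct expansion gives $d\,\mathbb E[\Xi Q\Xi]=\operatorname{tr}(Q)I+Q-2\operatorname{diag}Q$. $\square$

*Proof of Lemma 2.* Let $B_0=\mathrm{clip}_\theta B$. Then

$$e(B)\le\langle B,B_0\rangle\le\theta k\max\{\theta,\sqrt{e(B)/k}\},$$

so $e(B)\le\theta^2k$. In particular, $B-B_0$ has rank at most $k$. Let $V$ be an orthonormal basis of its row space, and let $R$ be an orthonormal basis of the range of $B\Gamma_1$. Define $\widehat B=R(\Gamma_2^\top R)^\dagger\Gamma_2^\top B$. Almost surely,

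$$B_1:=(I-RR^\top)B=(I-RR^\top)\big(B_0-B_0\Gamma_1(V^\top\Gamma_1)^\dagger V^\top\big),$$

$$B-\widehat B=B_1-R(\Gamma_2^\top R)^\dagger\Gamma_2^\top B_1 .$$

By the Gaussian facts, with probability at least $1-\zeta$ each of these two steps increases $\|\cdot\|_F$ and $\|\cdot\|_{\mathrm{op},k}$ by at most a constant factor. Thus $\|B-\widehat B\|\le C_1\theta$ and $\|B-\widehat B\|_F\le C_1\sqrt{e(B)}$ for an absolute constant $C_1\ge1$.

Set $S=\mathrm{shr}_{2C_1\theta}\widehat B$. Then $M=B-\widehat B+\mathrm{clip}_{2C_1\theta}\widehat B$ has $\|M\|\le3C_1\theta$, and nonexpansiveness gives $\|M\|_F\le4C_1\sqrt{e(B)}$.

By Weyl's inequality, $\sigma_j(B)>\theta$ for $j\le\operatorname{rank}S$, which gives the rank bound in (1). Finally,

$$\langle B,\operatorname{msign}S\rangle\ge\sum_{j\le\operatorname{rank}S}\big(\sigma_j(\widehat B)-C_1\theta\big)\ge\|S\|_* .\qquad\square$$

### A.6 Proof of Corollary 1

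Take $p=\min\{m,\lfloor k\sqrt{n/m}\rfloor\}$. Then $mp^2/k\le nk$ and $m/p\le2\omega$, so Theorem 1 gives the first claim. For the second, take $k=\lceil m^{3/2}/\sqrt n\rceil$, which gives $p=m$. $\square$
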